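# Consistency of Nearest Neighbors Algorithm under Vanishing Random Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the universal consistency of the $k$ Nearest Neighbors ($k$-NN) algorithm survives a random perturbation of the testing data whose level $\omega$ tends to zero. For every distribution of the features in $\mathbb R^d$, we determine the worst-case limiting regret exactly: it equals one minus an average external angle of the support. This gives a necessary and sufficient condition for consistency, and the condition involves second-order geometry. Consistency holds on $C^2$ manifolds, whereas on $m$-dimensional $C^{1,\gamma}$ manifolds with $\gamma<1$ the worst-case regret jumps from 0 to 1 at the order $\omega\asymp(k/n)^{(1-\gamma)/m}$. Noise injection restores consistency for all distributions. When $\omega$ is unknown, voting in the densest ball around the testing point restores it whenever the data have smaller dimension than the noise.

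## 1 Introduction

The basic guarantee for $k$-NN is the theorem of Stone (1977): if $k\to\infty$ and $k/n\to0$, the regret tends to zero for every distribution on $\mathbb R^d\times\{0,1\}$. Its proof needs the testing point to follow the training distribution. A perturbed testing point does not, and it may not even lie in the support.

Xing, Song and Cheng (2020) studied the regret of $k$-NN trained on clean data and tested under a random perturbation of level $\omega$. Assuming a regular density and a smooth or Hölder regression function, they obtained rates which imply consistency whenever $\omega\to0$. They also found that injecting noise into the training data brings no gain for small $\omega$, and asked when it can help.

This work removes the regularity assumptions and asks: *for which feature distributions is Stone's theorem stable under vanishing random perturbation, and how much is lost for the others?* Some loss is easy to see. An atom with label 1 inside a continuous background with label 0 is misclassified once it is moved far beyond the nearest neighbor distance. It is less clear what happens on a rough surface, on a fractal, or on the faces of a polytope.

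Our main result answers the question for every distribution. The worst-case limiting regret is $1-\mathbb E\theta(X)$, where $\theta$ measures the directions from which a ball can touch the support. There are three implications. First, consistency for all labelings holds exactly when the distribution has a density on each stratum of its support, and the support can be touched from every normal direction at almost every point. Second, differentiability of the support is not enough, and we find the critical perturbation level for each Hölder exponent of its tangent planes. Third, noise injection, which is always consistent, can lower the regret from nearly 1 to 0. We also give a variant of $k$-NN that needs no knowledge of $\omega$.

Besides Xing et al. (2020), the closest work is that of Bhattacharjee and Chaudhuri (2020, 2021). They study large-sample limits under adversarial perturbation, for separated classes, for pruned data, or with robustness regions that shrink near the other class. They do not characterize the feature distributions for which plain $k$-NN stays consistent. For clean testing data, the link between consistency and differentiation of measures is developed in Devroye (1981), Cérou and Guyader (2006) and Chaudhuri and Dasgupta (2014); see Györfi et al. (2026) for recent results in metric spaces. Our geometric tools come from Federer (1959) and from the stratification theorem of Menne and Santilli (2019). Normal bundles of arbitrary closed sets also underlie the Steiner formula of Hug, Last and Weil (2004).

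## 2 Effect of Vanishing Perturbation on $k$-NN

This section defines the external angle and states the results on $k$-NN. Proofs of the theorems are in the Appendix.

### 2.1 Model Setup

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$. Denote the law of $X$ by $\mu$ and its closed support by $\mathcal X$. Put $\eta(x)=P(Y=1\mid X=x)$ and $g=1\{\eta>1/2\}$. Let $\widehat\eta(y)$ be the average label of the $k$ nearest neighbors of $y$, with distance ties broken uniformly at random, and let $\widehat g=1\{\widehat\eta>1/2\}$. Balls $B(x,r)$ are closed, and $\mathcal H^m$ is Hausdorff measure.

We observe $\widetilde X=X+\omega U$, where $\omega\ge0$ and $U$ is independent of everything else. The perturbed regret is

$$
\mathrm{Regret}(k,n,\omega)=P(Y\ne\widehat g(\widetilde X))-P(Y\ne g(X))
=\mathbb E\big[|2\eta(X)-1|\,1\{\widehat g(\widetilde X)\ne g(X)\}\big]. \tag{1}
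$$

We use two assumptions, neither of which restricts $(X,Y)$.

- **A.1** $k=k_n\to\infty$ and $k/n\to0$.
- **A.2** $U$ is symmetric and almost surely nonzero, and $U/|U|$ has a density on the unit sphere.

Assumption A.2 covers the spherical noise of Xing et al. (2020), Gaussian noise, and uniform noise on $\mathcal L_p$ balls and spheres.

For $x\in\mathcal X$, define

$$
D(x)=\{v\in B(0,1):\ 2v^\top(a-x)\le|a-x|^2\text{ for all }a\in\mathcal X\},\qquad N(x)=\bigcup_{t>0}tD(x). \tag{2}
$$

The inequality says that $x$ is a nearest point of $\mathcal X$ to $x+v$. The set $D(x)$ is compact and convex and contains 0, and $N(x)$ is the proximal normal cone. Let $V(x)$ be its linear span and $\Pi_x$ the orthogonal projection onto $V(x)$. The strata of the support are

$$
\mathcal X_m=\{x\in\mathcal X:\dim V(x)=d-m\},\qquad m=0,\dots,d.
$$

For a convex polytope, $\mathcal X_m$ is the union of the relatively open $m$-dimensional faces.

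Let $Z_m$ have maximal $\mu$-measure among the $\mathcal H^m$-null Borel subsets of $\mathcal X_m$, and put $Z=\bigcup_m Z_m$. Then $\mu\ll\mathcal H^m$ on $\mathcal X_m\setminus Z_m$. Define the **external angle**

$$
\theta(x)=\begin{cases}P(\Pi_xU\in N(x)),&x\in\mathcal X\setminus Z,\\[2pt] 0,&x\in Z.\end{cases}
$$

For spherical noise and $x\notin Z$, this is the fraction of directions in $V(x)$ from which a ball touches the support at $x$. It equals 1 when $V(x)=\{0\}$.

### 2.2 Worst-Case Limiting Regret

**Theorem 1.** *Under A.1 and A.2, the following hold for every $\mu$.*

1. *For every $\eta$ and every $\omega_n\to0$,*
$$\limsup_{n\to\infty}\mathrm{Regret}(k,n,\omega_n)\le\mathbb E\big[|2\eta(X)-1|\,(1-\theta(X))\big].$$
2. *For every $\varepsilon>0$ there is a compact set $K$, not depending on $(k_n)$, such that $\eta=1_K$ gives*
$$\limsup_{\omega\to0}\ \liminf_{n\to\infty}\ \mathrm{Regret}(k,n,\omega)\ge1-\mathbb E\theta(X)-\varepsilon .$$
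*If $U$ has a density, the outer limit superior may be replaced by a limit inferior.*

*Consequently,*

$$
\sup_\eta\ \sup_{\omega_n\to0}\ \limsup_{n\to\infty}\ \mathrm{Regret}(k,n,\omega_n)=1-\mathbb E\theta(X). \tag{3}
$$

If $N(x)\ne V(x)$, the convex cone $N(x)$ lies in a half-space of $V(x)$, and A.2 gives $\theta(x)\le1/2$. We obtain a criterion that depends neither on $(k_n)$ nor on the noise.

**Corollary 2.** *Under A.1 and A.2, the regret tends to zero for every $\eta$ and every $\omega_n\to0$ if and only if*

1. *$\mu\ll\mathcal H^m$ on $\mathcal X_m$ for each $m$, and*
2. *$N(x)$ is a linear subspace for $\mu$-almost every $x$.*

Formula (3) can be evaluated in several familiar models.

**Densities and Smooth Manifolds.** If $\mu$ has a density on $\mathbb R^d$ or on a compact $C^2$ submanifold, then $N(x)$ is the whole normal space almost everywhere. Stone's theorem is stable, however slowly $\omega_n$ decreases.

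**Clipped Features.** Suppose that the coordinates of $X$ are independent, and that each lies in $\{0,1\}$ with probability $p<1$ and is otherwise uniform on $(0,1)$. For spherical noise, $\theta=2^{m-d}$ on the $m$-dimensional faces of the cube. The worst-case limiting regret is therefore $1-(1-p/2)^d$.

**Fractals and Rough Surfaces.** Suppose that $\mu$ is singular and gives no mass to any $C^2$ submanifold of dimension below $d$. Then $\theta=0$ almost everywhere by Proposition S.1, and the worst-case limiting regret is 1. Examples are the Cantor measure on the line, and surface measure on a $C^1$ hypersurface that meets every $C^2$ hypersurface in a null set. Such hypersurfaces exist by Kohn (1977); see Menne and Santilli (2019, Remark 4.15).

**Remark 1.** The neighbors of $\widetilde X$ always converge to $X$, so a continuous $\eta$ causes no loss. The loss in (3) occurs because the neighbors concentrate on a set of arbitrarily small $\mu$-measure, whose labels need not be representative.

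### 2.3 Phase Transition on Hölder Manifolds

Theorem 1 allows $\omega_n$ to decrease arbitrarily slowly. On manifolds we can locate the level at which failure begins. Fix $1\le m<d$ and $0<\gamma<1$. Let $\mathcal P_{m,\gamma}$ contain the distributions of $(X,Y)$ for which $X$ has a density on some compact $m$-dimensional $C^{1,\gamma}$ submanifold without boundary.

**Theorem 3.** *Assume A.1 and A.2, and let $\omega_n\to0$.*

1. *If $\omega_n=O\big((k/n)^{(1-\gamma)/m}\big)$, then $\mathrm{Regret}(k,n,\omega_n)\to0$ for every distribution in $\mathcal P_{m,\gamma}$.*
2. *Otherwise, for every $\varepsilon>0$, some distribution in $\mathcal P_{m,\gamma}$ has $\limsup_n\mathrm{Regret}(k,n,\omega_n)\ge1-\varepsilon$.*

The distribution in part 2 does not change with $n$, and its density is bounded above and below on its support. As $\gamma$ increases from 0 to 1, the critical level moves from the neighbor distance $(k/n)^{1/m}$ to a constant.

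### 2.4 The Gain from Noise Injection

Let $\widehat g'$ be the $k$-NN classifier trained on $(X_i+\omega_nU_i,Y_i)$, where the $U_i$ are independent copies of $U$. Stone's argument extends to this classifier.

**Theorem 4.** *Under A.1, for every distribution of $(X,Y)$, every $U$ and every $\omega_n\to0$,*
$$P(Y\ne\widehat g'(\widetilde X))-P(Y\ne g(X))\to0.$$

Hence the largest limiting gain from noise injection is exactly $1-\mathbb E\theta(X)$. This answers the question of Xing et al. (2020) at the level of consistency. Their density assumption forces $\theta=1$, so the result agrees with their negative finding.

## 3 A Nearest Neighbor-Type Algorithm for Unknown Perturbation Level

Noise injection uses the value of $\omega$. The following rule instead reads a scale from the testing point. Write $\mu_n$ for the empirical measure of the features and $R_j(y)$ for the distance from $y$ to its $j$th neighbor.

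> **Algorithm 1: Densest-Ball NN**
>
> **Input:** clean training data, a minimal number of neighbors $k$, an exponent $q>0$, a testing point $y$.
>
> Choose $r\in\{R_k(y),\dots,R_n(y)\}$ to maximize $\mu_n(B(y,r))/r^q$, the ratio being infinite at $r=0$.
>
> **Output:** the majority label in $B(y,r)$.

Local choices of $k$ were studied by Kpotufe (2011) and Balsubramani et al. (2019), with the aim of balancing bias and variance. The quantity maximized here is an empirical Hardy–Littlewood maximal function. It lets the ball grow past a few nearby points until it reaches the mass that produced the testing point.

**Theorem 5.** *Suppose that $P(U\in B(y,r))\le C_Ur^q$ for all $y$ and $r$, and that $\mu$ is concentrated on a set of $\mathcal H^q$-measure zero. If $k/\log n\to\infty$ and $k/n\to0$, the perturbed regret of Algorithm 1 tends to zero for every $\eta$ and every $\omega_n\to0$.*

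For Gaussian noise or noise uniform in a ball, take $q=d$. The theorem then covers every singular distribution, and in particular all those for which (3) equals 1. For spherical noise in dimension $d\ge2$, take $q=d-1$. For ball and spherical noise, the next result shows that no rule achieves the same conclusion with "measure zero" weakened to "finite measure".

**Proposition 6.** *Assume A.2. Let $(X,Y)=(0,1)$ with probability $1/2$, and let $(X,Y)$ have the law of $(2^{-j}U,0)$ with probability $2^{-j-1}$, $j\ge1$. No sequence of classifiers $\widehat g_n$ chosen without knowledge of $\omega_n$ has vanishing regret for every $\omega_n\to0$.*

*Proof.* The Bayes risk is zero. Consistency for $\omega_n\equiv0$ forces $P(\widehat g_n(2^{-j}U)=0)\to1$ for each $j$. The regret at level $2^{-j}$ is then at least $1/2-o(1)$, because the perturbed atom is misclassified. Let $j$ increase slowly with $n$. ∎

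## 4 Conclusion and Discussion

We determined the worst-case limiting regret of $k$-NN under vanishing random perturbation for every feature distribution. Stability depends on touching balls, and therefore on curvature, which plays no role in Stone's theorem. On Hölder manifolds it is lost at an explicit perturbation level. Noise injection repairs the loss when the level is known, and a maximal-function choice of $k$ repairs it for low-dimensional data when the level is unknown.

All these results concern limits. Rates of convergence for Algorithm 1 under smoothness conditions remain open.

## References

- Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. arXiv:1905.12717.
- Bhattacharjee, R. and Chaudhuri, K. (2020). When are non-parametric methods robust? arXiv:2003.06121.
- Bhattacharjee, R. and Chaudhuri, K. (2021). Consistent non-parametric methods for maximizing robustness. arXiv:2102.09086.
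- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10.
- Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.
- Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
- Hug, D., Last, G. and Weil, W. (2004). A local Steiner-type formula for general closed sets and applications. *Math. Z.* 246.
- Kohn, R. V. (1977). An example concerning approximate differentiation. *Indiana Univ. Math. J.* 26.
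- Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. arXiv:1110.4300.
- Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.
- Menne, U. and Santilli, M. (2019). A geometric second-order-rectifiable stratification for closed subsets of Euclidean space. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 19. arXiv:1703.09561.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Xing, Y., Song, Q. and Cheng, G. (2020). Predictive power of nearest neighbors algorithm under random perturbation. arXiv:2002.05304.

# Appendix

## A Preliminary Results

We use the classical theorems of Lusin, Egorov, Kirszbraun and Brouwer, the $5r$-covering lemma, and the Lebesgue–Besicovitch differentiation theorem. We also use the following result.

**Proposition S.1** (Menne and Santilli 2019, Theorem 4.12). *For any closed $\mathcal X\subset\mathbb R^d$ and $0\le m\le d$, the set $\mathcal X_0\cup\dots\cup\mathcal X_m$ is Borel. Up to an $\mathcal H^m$-null set, it is covered by countably many $m$-dimensional $C^2$ submanifolds. In particular, $\mathcal X_0$ is countable.*

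Write $\operatorname{ri}$ for relative interior. The map $x\mapsto D(x)$ is Borel for the Hausdorff metric, and $\{(x,v):v\in\operatorname{ri}D(x)\}$ is Borel (ibid., Remarks 4.3 and 3.11). The sets $\overline{N(x)}\cap B(0,1)$ and $V(x)\cap B(0,1)$ are the limits of $jD(x)\cap B(0,1)$ and $j(D(x)-D(x))\cap B(0,1)$, so they are also Borel in $x$. This gives the measurability needed below.

The set $\{u:\Pi_xu\in\overline{N(x)}\setminus\operatorname{ri}N(x)\}$ is a Lebesgue-null cone. By A.2, replacing $N(x)$ by its closure or its relative interior does not change $\theta$.

Call a compact set $L\subset\mathcal X_m$ a **piece** if $D(x)$ and $\overline{N(x)}\cap B(0,1)$ are continuous on $L$. By Lusin's theorem, each Borel subset of $\mathcal X_m$ contains a piece that misses arbitrarily little of its $\mu$-measure.

**Lemma S.2.** *Let $L$ be a piece, and let $z_j\to x$ in $L$.*

*(a) $|\Pi_x(z_j-x)|=o(|z_j-x|)$.*

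*(b) If $w_j\in V(z_j)$ and $w_j\to w\in\operatorname{ri}N(x)$, there is $\rho>0$ with $\rho w_j\in D(z_j)$ for all large $j$.*

*(c) Suppose that $0<\omega_j\to0$, $u_j\to u$, and $z_j$ is a nearest point of $\mathcal X$ to $x+\omega_ju_j$. Then $w_j:=u_j-(z_j-x)/\omega_j$ converges to $\Pi_xu$, and $\Pi_xu\in\overline{N(x)}$.*

*Proof.* (a) Given $v\in D(x)$, choose $v_j\in D(z_j)$ with $v_j\to v$. By (2),
$$v^\top(z_j-x)\le\tfrac12|z_j-x|^2,\qquad v_j^\top(z_j-x)\ge-\tfrac12|z_j-x|^2 .$$
Hence $v^\top(z_j-x)=o(|z_j-x|)$. Such vectors $v$ span $V(x)$.

(b) The case $m=d$ is trivial. Otherwise, choose a $(d-m)$-simplex in $N(x)$ with $w$ in its relative interior. For some $\rho>0$, its vertices multiplied by $\rho$ lie in $D(x)$, and so they are limits of points of $D(z_j)$. For large $j$ those points are affinely independent, so their affine hull is $V(z_j)$. The barycentric coordinates of $\rho w_j$ converge to those of $\rho w$, which are positive. Convexity gives $\rho w_j\in D(z_j)$.

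(c) We have $w_j\in N(z_j)$ and $|w_j|\le|u_j|$. By continuity, each limit point $w$ of $(w_j)$ lies in $\overline{N(x)}\subset V(x)$. Part (a) gives $\Pi_x(u_j-w_j)\to0$, so $w=\Pi_xu$. ∎

The next lemma says that a map close to the identity, which barely expands distances, can collapse only a small set.

**Lemma S.3.** *Let $0<s<1$, and let $E\subset B(0,R)\subset\mathbb R^m$ be compact. Suppose that $\psi:E\to\mathbb R^m$ is $(1+s)$-Lipschitz, that $|\psi(a)-a|\le s^2$ on $E$, and that $\psi(E)$ has volume zero. Then $\mathrm{Vol}(E)\le ms\,\mathrm{Vol}(B(0,R+1))$.*

*Proof.* Set $\psi(a)=a$ whenever $\operatorname{dist}(a,E)\ge s$. The map remains $(1+s)$-Lipschitz, since $|\psi(a')-a|\le|a'-a|+s^2\le(1+s)|a'-a|$ for such $a$ and $a'\in E$. Extend it to $\mathbb R^m$ with the same constant by Kirszbraun's theorem. It fixes the boundary of $B=B(0,R+1)$, so $\psi(B)\supset B$ by Brouwer's theorem. Therefore
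$$\mathrm{Vol}(B)\le\mathrm{Vol}(\psi(B\setminus E))\le(1+s)^m\big(\mathrm{Vol}(B)-\mathrm{Vol}(E)\big).$$
Now use $1-(1+s)^{-m}\le ms$. ∎

**Lemma S.4.** *Let $S\subset S'$ be Borel sets with $\mu(S)\ge2k/n$. Suppose that every point of $\mathcal X\setminus S'$ is strictly farther from $y$ than every point of $S$. Then for $t\in[0,1]$,*
$$\mathbb E|\widehat\eta(y)-t|\le\frac nk\int_{S'}|\eta-t|\,d\mu+\frac1{2\sqrt k}+e^{-k/4}.$$

*Proof.* By Chernoff's bound, $S$ contains at least $k$ samples except with probability at most $e^{-k/4}$. In that case all $k$ neighbors lie in $S'$, so their average of $|\eta-t|$ is at most $k^{-1}\sum_i|\eta(X_i)-t|1\{X_i\in S'\}$. Given the features and the tie-breaking, $\widehat\eta(y)$ has variance at most $1/(4k)$. ∎

Finally, the integrand in (1) satisfies

$$
|2\eta(X)-1|\,1\{\widehat g(\widetilde X)\ne g(X)\}\le2|\widehat\eta(\widetilde X)-\eta(X)|. \tag{4}
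$$

The same bound applies to the other voting rules in this paper.

## B Proofs of Results in Sections 2 and 3

### B.1 Theorem 1, Part 1

There are four steps. Step 1 fixes the noise vector, and Step 2 localizes to a compact subset of a $C^2$ manifold. Step 3 shows that most perturbed points project back into this subset. Step 4 compares their neighbors with a ball around the projection.

*Step 1.* For $u\in\mathbb R^d$, put
$$G_u=\{x\in\mathcal X\setminus Z:\Pi_xu\in\operatorname{ri}N(x)\},\qquad e_n(x)=\mathbb E|\widehat\eta(x+\omega_nu)-\eta(x)| .$$
We have $P(x\notin G_U)=1-\theta(x)$. By (1), (4) and dominated convergence, it suffices to prove $\int_{G_u}e_n\,d\mu\to0$ for each fixed $u$.

For $y=z+\omega w$, write
$$\Delta(a)=|a-y|^2-|z-y|^2=|a-z|^2-2\omega w^\top(a-z).$$
If $\rho w\in D(z)$, then (2) gives

$$
\Delta(a)\ge(1-\omega/\rho)|a-z|^2\qquad\text{for all }a\in\mathcal X. \tag{5}
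$$

Since $\mathcal X_0$ is countable, $\mu$-almost every $x\in G_u\cap\mathcal X_0$ is an atom. For such $x$ we have $u\in N(x)$, so by (5), $x$ is the unique nearest point to $x+\omega_nu$ for large $n$. Lemma S.4 with $S=S'=\{x\}$ gives $e_n(x)\to0$.

For $m\ge1$, recall that $\mu\ll\mathcal H^m$ on $\mathcal X_m\setminus Z_m$. By Proposition S.1 and $e_n\le1$, it remains to prove $\int_Ge_n\,d\mu\to0$ for $G=G_u\cap\mathcal X_m\cap M$, where $M$ is a single $m$-dimensional $C^2$ submanifold.

*Step 2.* Apply Lebesgue's differentiation theorem on $M$ and Besicovitch's theorem for $\mu$. For $\mu$-almost every $z\in G$, the following hold as $r\to0$:

- $z$ is an $\mathcal H^m$-density point of $G$ in $M$;
- $r^{-m}\mu(G\cap B(z,r))$ has a limit in $(0,\infty)$;
- $\mu(G\cap B(z,r))/\mu(B(z,r))\to1$;
- $\int_{B(z,r)}|\eta-\eta(z)|\,d\mu=o(\mu(B(z,r)))$.

At a density point, each unit vector of $T_zM$ is a limit of directions $(a-z)/|a-z|$ with $a\in G$ and $a\to z$. By (2), $D(z)$ is then orthogonal to $T_zM$. Comparing dimensions gives $V(z)=(T_zM)^\perp$.

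By the theorems of Lusin and Egorov, there is a piece $L\subset G$, with $\mu(G\setminus L)$ as small as we wish, on which $\eta$ is continuous, $V(z)=(T_zM)^\perp$, and

$$
\inf_{z\in L}\mu(M\cap B(z,r))\ge cr^m\quad(r\le r_0),\qquad
\sup_{z\in L}\int_{B(z,r)}|\eta-\eta(z)|\,d\mu=o(r^m), \tag{6}
$$

for some $c,r_0>0$. Since $M$ is $C^2$ and $L$ is compact, we may decrease $r_0$ so that

$$
|w^\top(a-z)|\le C|w|\,|a-z|^2\qquad\text{for }z\in L,\ w\in V(z),\ a\in M\cap B(z,r_0). \tag{7}
$$

It suffices to prove $\int_Le_n\,d\mu\to0$.

*Step 3.* The nearest point projection $\pi$ onto $M$ is $C^1$ near $L$, and its derivative at $x\in L$ is the projection onto $T_xM$. Put $z_n(x)=\pi(x+\omega_nu)$. The maps $\pi(\cdot+\omega_nu)-\pi$ tend to zero in $C^1$ near $L$. Thus $z_n$ tends uniformly to the identity on $L$, and $|z_n(x)-z_n(x')|\ge|x-x'|/2$ there for large $n$.

If $O\supset L$ is relatively open in $M$, then $z_n(L)\subset O$ for large $n$, and
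$$\mathcal H^m\{x\in L:z_n(x)\notin L\}\le2^m\mathcal H^m(O\setminus L).$$
The right side can be made arbitrarily small. By absolute continuity, $\mu\{x\in L:z_n(x)\notin L\}\to0$.

*Step 4.* Fix $x\in L$, and consider those $n$ for which $z_n=z_n(x)\in L$. Write $x+\omega_nu=z_n+\omega_nw_n$, taking $w_n=\Pi_xu$ if $\omega_n=0$. Then $w_n\in V(z_n)$ and $w_n\to\Pi_xu\in\operatorname{ri}N(x)$. By Lemma S.2(b), (5) and (7), for all large such $n$,
$$\Delta(a)\ge\tfrac12|a-z_n|^2\ \text{ on }\mathcal X,\qquad\Delta(a)\le2|a-z_n|^2\ \text{ on }M\cap B(z_n,r_0).$$
Take $r=(2k/(cn))^{1/m}$. Lemma S.4 applies with $S=M\cap B(z_n,r)$, $S'=B(z_n,2r)$ and $t=\eta(z_n)$, and its bound tends to zero by (6). Also $\eta(z_n)\to\eta(x)$. Hence $e_n(x)1\{z_n(x)\in L\}\to0$. Step 3 and dominated convergence complete the proof. ∎

### B.2 Theorem 1, Part 2

Let $U'=WU$, where $W$ is independent and uniform on $(0,1)$. By A.2 and polar coordinates, $U'$ has a Lebesgue density, and it defines the same $\theta$ as $U$. Below, "nearest point" means nearest in $\mathcal X$. For a piece $L\subset\mathcal X_m$ and a fixed $x\in L$, define the closed set
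$$E_\omega=\{u:\ x+\omega u\text{ has a nearest point that lies in }L\}.$$

*Step 1: a bound for all pieces.* By Lemma S.2(c), if $\Pi_xu\notin\overline{N(x)}$, then $u\notin E_\omega$ for all small $\omega$. The relative boundary of $N(x)$ contributes probability zero. Hence

$$
P\big(U'\in E_\omega,\ \Pi_xU'\notin\operatorname{ri}N(x)\big)\to0. \tag{8}
$$

For $x\notin Z$, this gives $\limsup_{\omega\to0}P(U'\in E_\omega)\le\theta(x)$.

*Step 2: null pieces.* Suppose that $\mathcal H^m(L)=0$, so that $m\ge1$. We claim that $P(U'\in E_\omega)\to0$. By (8), it suffices to show $\mathrm{Vol}(Q\cap E_\omega)\to0$ for each compact subset $Q$ of the open set $\{u:\Pi_xu\in\operatorname{ri}N(x)\}$.

For $u\in Q\cap E_\omega$, let $z\in L$ be a nearest point and put $w=u-(z-x)/\omega$. As $\omega\to0$, we have $|w-\Pi_xu|\to0$ uniformly over these choices. Otherwise, a subsequence with convergent $u_j$ would contradict Lemma S.2(c).

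There is also a single $\rho>0$ such that $\rho w\in D(z)$ for all these choices once $\omega$ is small. Otherwise, there would be choices with $\omega_j\to0$ and $w_j/j\notin D(z_j)$. A subsequence with convergent $u_j$ would contradict Lemma S.2(b), because $D(z_j)$ is convex and contains 0.

For two such triples $(u,z,w)$ and $(u',z',w')$, adding the inequalities (2) gives $(w-w')^\top(z-z')\ge-|z-z'|^2/\rho$. As in Federer (1959, Theorem 4.8), we obtain
$$\omega(u-u')^\top(z-z')=|z-z'|^2+\omega(w-w')^\top(z-z')\ge(1-\omega/\rho)|z-z'|^2 .$$
Thus $z=z(u)$ is unique, and $u\mapsto z(u)/\omega$ is $(1-\omega/\rho)^{-1}$-Lipschitz.

Let $T=V(x)^\perp$, which has dimension $m$. For $b\in V(x)$, define on the compact slice $\{a\in T:a+b\in Q\cap E_\omega\}$ the map
$$\psi(a)=(I-\Pi_x)\,\frac{z(a+b)-x}{\omega}=a-(I-\Pi_x)w .$$
Its image lies in a Lipschitz image of $L$, and so has volume zero in $T$. Given $s\in(0,1)$, the other hypotheses of Lemma S.3 hold for all small $\omega$, uniformly in $b$. That lemma and Fubini's theorem give $\mathrm{Vol}(Q\cap E_\omega)\le C_Qs$. The claim follows.

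*Step 3: the labels.* Choose one piece in each $\mathcal X_m\setminus Z_m$ and one in each $Z_m$, possibly empty, so that their union $K$ has $\mu(K)>1-\varepsilon$. These finitely many compact sets are disjoint, and a nearest point to $x+\omega U'$ is within $2\omega|U'|$ of $x$. Steps 1 and 2 therefore give, for each $x\in K$,
$$\limsup_{\omega\to0}P(x+\omega U'\text{ has a nearest point in }K)\le\theta(x).$$
Define $p(\omega)=P(X\in K,\ X+\omega U\text{ has no nearest point in }K)$. By Fatou's lemma,
$$\liminf_{\omega\to0}\int_0^1p(t\omega)\,dt\ge\int_K(1-\theta)\,d\mu\ge1-\mathbb E\theta(X)-\varepsilon .$$
So $\limsup_{\omega\to0}p(\omega)$ is at least the right side. If $U$ has a density, take $U'=U$ throughout to bound $\liminf_{\omega\to0}p(\omega)$ instead.

*Step 4: the regret.* Let $\eta=1_K$. If $y$ has no nearest point in $K$, the open ball of radius $\operatorname{dist}(y,K)$ around $y$ meets $\mathcal X$, and so has positive $\mu$-measure. Since $k/n\to0$, it contains at least $k$ samples with probability tending to one, all with label 0. Fatou's lemma gives $\liminf_n\mathrm{Regret}(k,n,\omega)\ge p(\omega)$, which proves part 2.

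For (3), the upper bound is part 1. For the lower bound, choose levels tending to zero along which $p$ approaches its limit superior, and let $\omega_n$ move through them slowly enough. ∎

### B.3 Theorem 3

**Part 1.** Let $M$ be the manifold, $f$ the density, and $P_z$ the projection onto the normal space at $z\in M$. Compactness and $C^{1,\gamma}$ regularity give a constant $C$ such that, for $a,z\in M$ and $0<s\le1$,

$$
|P_z(a-z)|\le C|a-z|^{1+\gamma},\quad\|P_a-P_z\|\le C|a-z|^\gamma,\quad C^{-1}s^m\le\mathcal H^m(M\cap B(z,s))\le Cs^m. \tag{9}
$$

Fix $u$, define $e_n$ as in B.1, and put $r=(k/n)^{1/m}$. For $x\in M$, let $z=z_n(x)$ be a Borel choice of nearest point of $M$ to $y=x+\omega_nu$. The vector $v=y-z$ is normal at $z$, and $|v|\le\omega_n|u|\le C'r^{1-\gamma}$.

*Step 1: locating the neighbors.* Fix $\lambda$ with $\lambda^{1-\gamma}\ge4CC'$. By (9), for $a\in M$,
$$\big||a-y|^2-|v|^2-|a-z|^2\big|\le\tfrac12(\lambda r)^{1-\gamma}|a-z|^{1+\gamma}.$$
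So $|a-y|^2-|v|^2$ is at most $2\lambda^2r^2$ on $S=M\cap B(z,\lambda r)$. It exceeds $2\lambda^2r^2$ on $M\setminus S'$, where $S'=M\cap B(z,2\lambda r)$. These sets satisfy the distance condition of Lemma S.4.

*Step 2: the projections do not concentrate at scale $r$.* Suppose that $z=z_n(x)$ and $z'=z_n(x')$ both lie in $B(a,2\lambda r)$. We have $x-x'=z-z'+v-v'$. By (9),
$$|(I-P_z)(x-x')|\le|z-z'|+\|P_{z'}-P_z\|\,|v'|=O(r).$$
The points $x,x',z$ are within $o(1)$ of each other, so (9) also gives $|P_z(x-x')|\le|x-x'|/2$ for large $n$. Hence $|x-x'|=O(r)$, and uniformly in $a$,

$$
\mathcal H^m\{x\in M:\ |z_n(x)-a|\le2\lambda r\}=O(r^m). \tag{10}
$$

*Step 3: averaging.* For $h\in L^1(M,\mathcal H^m)$, define the seminorm
$$J_n(h)=r^{-m}\int_M\int_{M\cap B(z_n(x),2\lambda r)}|h(a)-h(x)|\,d\mathcal H^m(a)\,d\mathcal H^m(x).$$
By (9), (10) and Fubini's theorem, $J_n(h)\le C''\|h\|_1$ for large $n$. For continuous $h$ we have $J_n(h)\to0$, and by density this holds for every $h\in L^1$.

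Apply this to $f$ and $f\eta$, and use
$$f(a)|\eta(a)-\eta(x)|\le|(f\eta)(a)-(f\eta)(x)|+|f(a)-f(x)| .$$
For $x$ drawn from $\mu$, we obtain
$$\frac nk\int_{S'}|\eta-\eta(x)|\,d\mu=o_P(1),\qquad\frac nk\mu(S)\ge C^{-1}\lambda^mf(x)-o_P(1).$$
Lemma S.4 gives $\limsup_n\int e_n\,d\mu\le\mu\{f\le3C\lambda^{-m}\}$. Let $\lambda\to\infty$, integrate over $u$, and apply (4).

**Part 2.** We place sparse bumps on a flat cube so that they collect the neighbors of almost all perturbed points. Assume $\varepsilon<1$.

*Step 1: construction.* Fix a smooth $\phi:\mathbb R^m\to[0,1]$, supported in $(-1,1)^m$ and equal to 1 on $[-1/2,1/2]^m$. A bump of width $\ell$ is a function $s\mapsto\pm\ell^{1+\gamma}\phi((s-c)/\ell)$. Its *base* is $c+(-\ell,\ell)^m$ and its *plateau* is $c+[-\ell/2,\ell/2]^m$.

At stage $j\ge1$, let $\Gamma_j$ be the closed set formed by the complement of $(0,1)^m$ and the closures of the finitely many earlier bases. Put $b_j=2^{j+2}/\varepsilon$. By hypothesis, we can choose $n_j>n_{j-1}$ such that $\ell_j=(2k_{n_j}/n_j)^{1/m}\le1$ and

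$$
b_j^2\ell_j^{1-\gamma}\le\omega_{n_j}/j,\qquad\mathrm{Vol}\{s:0<\operatorname{dist}(s,\Gamma_j)\le\sqrt{\omega_{n_j}}\}\le1/j. \tag{11}
$$

Take a cubic grid of side $\sigma_j=b_j\ell_j$. In each closed cell that misses $\Gamma_j$, place one positive and one negative bump of width $\ell_j$, with disjoint bases. The new bases have total volume at most $2(2/b_j)^m\le\varepsilon2^{-j}$.

Let $F$ be the sum of all bumps. Their bases are disjoint, their gradients have a common $\gamma$-Hölder constant, and their $C^1$ norms tend to zero. Hence $F\in C^{1,\gamma}$. Since $F$ vanishes outside $[0,1]^m$, its graph over this cube is part of a compact $C^{1,\gamma}$ hypersurface of $\mathbb R^{m+1}\subset\mathbb R^d$.

Let $X=(\xi,F(\xi),0)$ with $\xi$ uniform on $[0,1]^m$. Let $\eta=1_K$, where $K$ consists of the points $(s,0,0)$ with $s\in[0,1]^m$ in no base. Then $\mu(K)\ge1-\varepsilon$.

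*Step 2: the neighbors avoid $K$.* Fix $u=(u',t,u'')\in\mathbb R^m\times\mathbb R\times\mathbb R^{d-m-1}$ with $t\ne0$; by A.2, $U$ has this form almost surely. Write $\omega=\omega_{n_j}$. Let $x=(s,0,0)\in K$ satisfy $\operatorname{dist}(s,\Gamma_j)>\sqrt\omega$, and put $y=x+\omega u$. By (11), this excludes a part of $K$ of $\mu$-measure at most $1/j$.

By (11), $\sigma_j\le\omega/j$. So for large $j$, depending only on $u$, the cell containing $s+\omega u'$ carries two bumps. Let $S$ be the graph over the plateau of the bump with the sign of $t$. Then $\mu(S)=2k_{n_j}/n_j$. We have $\ell_j^{1+\gamma}\le\sigma_j$ and $\sigma_j^2\le\omega\ell_j^{1+\gamma}/j$. Therefore, for $a\in S$ and large $j$,
$$
|a-y|^2-\omega^2(t^2+|u''|^2)\le(m+1)\sigma_j^2-2\omega|t|\ell_j^{1+\gamma}\le\omega\ell_j^{1+\gamma}\Big(\frac{m+1}j-2|t|\Big)<0 .
$$
For $a\in K$ the left side is nonnegative. Lemma S.4, with $S'=\mathcal X\setminus K$ and target value 0, shows that $\mathbb E\widehat\eta(y)\to0$ uniformly over these $x$. Integrating over $x$ and $u$ gives
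$$\liminf_j\mathrm{Regret}(k_{n_j},n_j,\omega_{n_j})\ge\mu(K)\ge1-\varepsilon.\qquad∎$$

### B.4 Theorem 4

We follow Stone (1977), keeping track of the clean features. Put $\widetilde X_i=X_i+\omega_nU_i$, and let $I$ index the $k$ nearest neighbors of $\widetilde X$ among these points.

*Step 1.* Condition on $(X_1,U_1)$, and write $a=\widetilde X_1$. The $n$ points $\widetilde X,\widetilde X_2,\dots,\widetilde X_n$ are i.i.d. Partition $\mathbb R^d\setminus\{a\}$ into $c_d$ cones with apex $a$ and angular diameter below $\pi/3$.

If $\widetilde X$ lies in a cone, any point of that cone at most as far from $a$ is strictly closer to $\widetilde X$ than $a$ is. So $1\in I$ requires that there be fewer than $k$ other such points. At most $k$ of the $n$ points in each cone have this property. If instead $\widetilde X=a$, and $J$ of the $n$ points equal $a$, then $1\in I$ with probability at most $k/J$. Exchangeability gives $P(1\in I\mid X_1,U_1)\le(c_d+1)k/n$. Thus, for Borel $h\ge0$,

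$$
\mathbb E\,\frac1k\sum_{i\in I}h(X_i,U_i)\le(c_d+1)\,\mathbb Eh(X,U). \tag{12}
$$

*Step 2.* Fix $\delta>0$. With probability tending to one, $\omega_n|U|\le\delta$ and at least $k$ indices satisfy both $|X_i-X|\le\delta$ and $\omega_n|U_i|\le\delta$. Then each $i\in I$ has $|\widetilde X_i-\widetilde X|\le3\delta$, so $|X_i-X|\le5\delta$ unless $\omega_n|U_i|>\delta$. By (12), the expected fraction of such exceptions tends to zero.

It follows that $\mathbb E\,k^{-1}\sum_{i\in I}|h(X_i)-h(X)|\to0$ for bounded uniformly continuous $h$. By (12) and approximation in $L^1(\mu)$, the same holds for $h=\eta$. Given the features, the noises and $I$, the average label has variance at most $1/(4k)$. Now apply (4). ∎

### B.5 Theorem 5

*Step 1: empirical masses.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). For a class of sets of fixed VC dimension, it gives
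$$|P_n(A)-P(A)|\le C\Big(\sqrt{P(A)\log n/n}+\log n/n\Big)$$
simultaneously over the class, with probability at least $1-1/n$. Apply it to the sets $B\times\{0,1\}$ and $B\times\{1\}$, where $B$ is a ball. Both deviations are at most $\delta_n\max(\mu(B),k/n)$, with $\delta_n=O(\sqrt{\log n/k})\to0$. We work on this event and assume $\delta_n\le1/4$.

Let $B=B(y,r)$ be the selected ball. Since $\mu_n(B)\ge k/n$, we have $\mu(B)\ge3k/(4n)$ and $\mu_n(B)\le4\mu(B)/3$. Its average label is within $O(\delta_n)$ of $\int_B\eta\,d\mu/\mu(B)$. Any ball of mass at least $2k/n$ contains at least $k$ samples, and its empirical mass is at least $3/4$ of its mass. The choice of $r$ therefore gives

$$
\frac{\mu(B)}{r^q}\ge\frac{\mu(B(y,r'))}{2r'^q}\qquad\text{whenever }r'>0\text{ and }\mu(B(y,r'))\ge2k/n. \tag{13}
$$

*Step 2: the ball shrinks.* A Borel set on which the upper $q$-density of $\mu$ is bounded has $\mu$-measure at most a constant times its $\mathcal H^q$-measure (Mattila 1995, Theorem 6.9). So our hypothesis gives $\limsup_{s\to0}\mu(B(x,s))/s^q=\infty$ for $\mu$-almost every $x$.

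Fix such an $x$ that is also a $\mu$-Lebesgue point of $\eta$, and put $d\nu=|\eta-\eta(x)|\,d\mu$. Fix $\Lambda>0$, and let $y=x+\omega_nU$ on the event $|U|\le\Lambda$. By Step 1 and (4), it suffices to show that $\nu(B)/\mu(B)\to0$ in probability on this event.

If $s>0$, $s\ge\Lambda\omega_n$ and $\mu(B(x,s))\ge2k/n$, then $B(y,2s)\supset B(x,s)$, and (13) gives

$$
\frac{\mu(B)}{r^q}\ge2^{-q-1}\frac{\mu(B(x,s))}{s^q}. \tag{14}
$$

This holds for any fixed $s>0$ and all large $n$. Its right side can be made arbitrarily large, and $\mu(B)\le1$, so $r\to0$ uniformly.

Now set $s=2\max(r,\Lambda\omega_n)$, so that $B\subset B(x,s)$. Since $x$ is a Lebesgue point, there are deterministic numbers $0<\varepsilon_n\to0$ with $\nu(B(x,s))\le\varepsilon_n\mu(B(x,s))$.

*Step 3: three direct cases.* If $s=0$, then $B=\{x\}$ and $\nu(B)=0$. If $\mu(B(x,s))<2k/n$, then $\nu(B)\le3\varepsilon_n\mu(B)$. In all other cases (14) holds for this $s$. If also $r\ge\Lambda\omega_n$, then $s=2r$ and $\nu(B)\le2^{2q+1}\varepsilon_n\mu(B)$.

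*Step 4: the maximal inequality.* In the remaining case $r<\Lambda\omega_n$, and $s=2\Lambda\omega_n>0$ is deterministic. We may assume $r>0$: otherwise $y$ is an atom of $\mu$, which has probability zero because $U$ has no atoms.

If $\nu(B)>\sqrt{\varepsilon_n}\,\mu(B)$, then (14) gives $\nu(B)>\tau r^q$, where
$$\tau=2^{-q-1}\sqrt{\varepsilon_n}\;\mu(B(x,s))/s^q .$$
Consider the deterministic family of all balls $B(y',r')\subset B(x,s)$ with $r'>0$ and $\nu(B(y',r'))>\tau r'^q$. By the $5r$-covering lemma, it has disjoint members $B(y_i,r_i)$ whose fivefold enlargements cover all of its members. They satisfy
$$\sum_ir_i^q\le\nu(B(x,s))/\tau\le2^{q+1}\sqrt{\varepsilon_n}\,s^q .$$
The probability that $x+\omega_nU$ lies in one of the enlargements is at most
$$C_U\sum_i(5r_i/\omega_n)^q\le2C_U(20\Lambda)^q\sqrt{\varepsilon_n}\to0 .$$

Let $\Lambda\to\infty$. The average label in the selected ball converges to $\eta(x)$ in probability, for $\mu$-almost every $x$. Dominated convergence and (4) finish the proof. ∎
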